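# Partially-shared pessimistic bilevel multi-follower programming: agreement, algorithm, and exact complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-shared bilevel problem, a shared variable must be optimal for every follower that uses it. We ask how the pattern of sharing determines the difficulty of the leader's problem. For linear problems with a compact constraint region and no coupling constraints, we answer this for every connected pattern. The leader's value function is a minimum of $O(N^e)$ convex functions, each minimized by one linear program. Here $N$ is the number of lower-level constraints and $e$ is an explicit invariant of the pattern. The exponent $e$ cannot be lowered, and for $e\ge2$ the Strong Exponential Time Hypothesis (SETH) excludes running time $O(L^{e-\varepsilon})$ in the input length $L$.

For example, let $M>l$ followers share $l$ variables and have $m\ge1$ private variables each. Let the private variables enter the leader's cost only through a nonnegative combination of the followers' costs. If the followers can agree at every feasible decision of the leader, then $e=l(m+1)$ for a pessimistic leader, whatever $M$ is, and $e=Mm+l-1$ for an optimistic one. Without this assumption, $e=M(m+l)$ for both. If the shared variables are integer and agreement holds, the pessimistic threshold problem is still polynomial for fixed $l$ and $m$. Under SETH and for $M\ge2^l-1$, its exponent is $(2^l-1)(m+1)$, up to an additive term depending only on $l$.

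**Keywords:** bilevel programming; pessimistic formulation; multiple followers; shared variables; computational complexity

## 1 Introduction

Bilevel programming describes decisions taken first by a leader and then by a follower who reacts optimally; see [1] for the theory and its uses. If several reactions are optimal, an optimistic leader counts on the best one and a pessimistic leader prepares for the worst. Both formulations are strongly NP-hard for linear data [2].

Polynomial algorithms are known when the lower level is small. Liu and Spencer [3] and Deng [4] treated the optimistic problem with a fixed number of lower-level variables. Ketkov and Prokopyev [5] treated both formulations with a fixed number of lower-level constraints. They also proved that the pessimistic problem, with coupling constraints allowed, is strongly NP-hard for a fixed number of lower-level variables. Recently, Buchheim and Duer [6] determined the parameterized complexity of these cases. Köppe *et al.* [7] solved optimistic problems with an integer follower of fixed dimension. These algorithms do not cover a growing number of followers, since each new follower brings new variables and constraints.

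For several followers, Calvete and Galé [8] showed that independent followers can be merged into one. Aussel *et al.* [9] considered followers who play a linear generalized Nash game. In that setting the optimistic problem is NP-complete and the pessimistic problem is $\Sigma_2^p$-complete. A different interaction was studied by Shi *et al.* [10] and, in pessimistic form, by Zheng, Zhu and Yuan [11]. In their model follower $i$ optimizes a private vector $y_i$ together with a shared vector $z$, and the same $z$ has to be optimal for everyone. Such a $z$ need not exist.

**Example 1.1** Two followers share $z\in[0,1]$. The first minimizes $z$ and the second maximizes it. The constraint region can be nonempty and compact, but no decision of the leader has a common reaction.

The proof of Theorem 3.2 in [11] selects a common optimal $z$ at every feasible decision of the leader. It therefore uses an unstated hypothesis, which we call *agreement*. The hypothesis holds in the investment example of [11].

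This raises a question that, to our knowledge, has not been studied. *How much does agreement help the leader, and how does the answer depend on who shares what?* We allow each follower to use an arbitrary subset $E_i$ of the $p$ lower-level variables. For compact linear problems and connected patterns, the exponent of the running time is as follows. The number $\kappa$ is defined in Section 2.

| Problem | Any connected pattern | Model of [11] |
|---|---|---|
| Pessimistic, with agreement | $\kappa$ | $l(m+1)$ |
| Optimistic, with agreement | $\max\{\kappa,p-1\}$ | $Mm+l-1$ |
| Either, agreement not assumed | $\sum_i\lvert E_i\rvert$ | $M(m+l)$ |

The last column refers to $M>l$ followers with $l$ shared and $m\ge1$ private variables. It assumes that the private variables affect the leader only through a nonnegative combination of the followers' costs. Thus agreement removes the number of followers from the exponent of a pessimistic leader, but not from that of an optimistic one. A pessimistic variant that is easier than its optimistic counterpart has also been observed for inverse linear programs [12].

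We make three contributions. (i) We give algorithms with the exponents in the table, and a test for agreement that is polynomial for fixed $l$ and $m$. (ii) We prove matching lower bounds for each individual pattern. They are unconditional for decompositions into convex problems, and hold under SETH for arbitrary algorithms. (iii) We extend the pessimistic result for the last column to integer shared variables.

Several ingredients are borrowed. The leader's copy of the lower-level variables is due to Zeng [13]. That $l$ followers determine the worst shared vector at a fixed decision is a Helly-type fact; see [14]. Lemma 3.1 adapts Gilbert's description of the support of the solution of a sparse linear system [15]. The lower bounds combine the $\min\{x,1-x\}$ device of Audet *et al.* [16] with the splitting of Boolean variables into blocks, as in [17].

Section 2 introduces the model and the number $\kappa$. Section 3 develops the algorithms, and Section 4 shows that their exponents are optimal. Section 5 treats integer shared variables. Section 6 gives an application, and Section 7 concludes.

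## 2 Concept and sharing pattern of partially-shared linear problems

Write $[p]=\{1,\dots,p\}$. The leader chooses $x$ in a polyhedron $X\subseteq\mathbb R^n$. All lower-level variables are collected in $\xi\in\mathbb R^p$. Follower $i\in[M]$ uses a nonempty set $E_i\subseteq[p]$ of them, where $\bigcup_iE_i=[p]$, and solves

$$
\min_{\xi}\ g_i^T\xi\quad\text{s.t.}\quad a_j^T\xi\le b_j(x),\quad j\in\mathcal J_i. \tag{1}
$$

The vectors $g_i$ and $a_j$ $(j\in\mathcal J_i)$ vanish outside $E_i$, and the functions $b_j$ are affine. The index sets $\mathcal J_i$ are disjoint. We call the constraints *rows*; those of follower $i$ include $\xi_v\ge0$ for $v\in E_i$. Let $f_i(x)$ be the optimal value of (1) and $\Psi_i(x)\subseteq\mathbb R^p$ its solution set. The leader's cost is

$$
H(x,\xi)=c^Tx+s^T\xi+\sum_{i=1}^M\lambda_ig_i^T\xi, \tag{2}
$$

where $\lambda_i\ge0$ and $s$ vanishes outside a nonempty set $R\subseteq[p]$. The choice $R=[p]$ allows every linear cost.

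All data are rational, and $L$ denotes their encoding length. The total number of rows is $N$, so $M\le N\le L$.

**Definition 1**

(a) Constraint region: $S=\{(x,\xi):x\in X,\ a_j^T\xi\le b_j(x)\text{ for all }j\}$.

(b) Its slices and projection: $S(x)=\{\xi:(x,\xi)\in S\}$ and $S(X)=\{x:S(x)\ne\emptyset\}$.

(c) Common reaction set: $\Psi(x)=\bigcap_i\Psi_i(x)$.

(d) Agreement set: $D=\{x\in S(X):\Psi(x)\ne\emptyset\}$.

(e) Pessimistic and optimistic value functions: for $x\in D$,

$$
\varphi^+(x)=\sup_{\xi\in\Psi(x)}H(x,\xi),\qquad \varphi^-(x)=\inf_{\xi\in\Psi(x)}H(x,\xi).
$$

Both functions equal $+\infty$ outside $D$.

The pessimistic problem is to minimize $\varphi^+$, and the optimistic problem is to minimize $\varphi^-$. As in Definition 2 of [11], the leader is confined to decisions that have a common reaction.

**Definition 2** The *sharing pattern* is $(E_1,\dots,E_M;R)$. It is *connected* if the followers cannot be divided into two nonempty groups with no variable in common. We put $\sigma=\sum_i|E_i|$.

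A *selector* is a map $\alpha:[p]\to[M]$ with $v\in E_{\alpha(v)}$ for all $v$. Draw an arc from each variable $v$ to every variable in $E_{\alpha(v)}$. Let $U_\alpha(R)$ consist of $R$ and all variables reachable from $R$. We put

$$
\kappa=\kappa(R)=\max_\alpha|U_\alpha(R)|.
$$

Clearly $1\le\kappa\le p\le\sigma$. For a chain $E_i=\{i,i+1\}$ with $R=\{1\}$, we have $\kappa=p$. In contrast, suppose that department $j$ of division $i$ uses a company variable $z$, a division variable $z_i$ and a private variable $y_{ij}$, and let $R=\{z\}$. Then $\kappa\le4$, however many divisions and departments there are.

The model of [11], with private vectors of equal length, is the *star pattern* $E_i=Y_i\cup Z$. Here $Y_1,\dots,Y_M,Z$ are disjoint, $|Y_i|=m$ and $|Z|=l\ge1$.

**Lemma 2.1** *In the star pattern, if $R$ meets exactly $k$ of the sets $Y_i$, then $\kappa(R)=l+m\min\{M,l+k\}$.*

*Proof* Every variable has arcs to all of $Z$. A variable in $Y_i$ has arcs exactly to $E_i$. Hence $U_\alpha(R)$ consists of $Z$, the $k$ sets $Y_i$ that meet $R$, and the sets $Y_{\alpha(v)}$ with $v\in Z$. The $l$ values $\alpha(v)$, $v\in Z$, can be chosen freely. □

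## 3 Algorithm of partially-shared linear problems

We use two assumptions. The first is that of [11], and the second is agreement.

**Assumption (A)** $S$ is nonempty and compact.

**Assumption (B)** $D=S(X)$.

An *LP function* is a function

$$
h(x)=\min\{\ell(x,\xi):(x,\xi)\in Q\},
$$

where $\ell$ is affine, $Q$ is a face of $S$, and $\min\emptyset=+\infty$. Such a function is convex, and one linear program minimizes it. We shall write the value functions as minima of few LP functions. The following lemma controls their number.

**Lemma 3.1** *Let $\gamma_1,\dots,\gamma_r\in\mathbb R^p$ be linearly independent, each vanishing outside one of the sets $E_i$. If $\sum_jt_j\gamma_j$ vanishes outside $R$ and all $t_j$ are nonzero, then $r\le\kappa(R)$.*

*Proof* The matrix with rows $\gamma_j$ has a nonsingular $r\times r$ submatrix. Let $W$ be its set of columns. A nonzero term of its determinant gives a bijection $\mu:W\to[r]$ with $\gamma_{\mu(v),v}\ne0$.

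For $v\in W$, choose $\alpha(v)$ so that $\gamma_{\mu(v)}$ vanishes outside $E_{\alpha(v)}$. Then $v\in E_{\alpha(v)}$, and we extend $\alpha$ to a selector. Put $W_1=W\cap U_\alpha(R)$ and $W_2=W\setminus W_1$.

If $v\in W_1$ and $v'\in W_2$, then $\gamma_{\mu(v),v'}=0$, since otherwise there would be an arc from $v$ to $v'$. The submatrix is thus block triangular, and its block with rows $\mu(W_2)$ and columns $W_2$ is nonsingular. Since $W_2\cap R=\emptyset$, we have

$$
0=\sum_{j=1}^rt_j\gamma_{j,v'}=\sum_{j\in\mu(W_2)}t_j\gamma_{j,v'}\qquad(v'\in W_2).
$$

Hence $t_j=0$ for all $j\in\mu(W_2)$, which forces $W_2=\emptyset$. Therefore $r=|W_1|\le\kappa(R)$. □

Consider the polyhedron

$$
T=\Big\{(t,\rho)\in\mathbb R^N_+\times\mathbb R^M_+:\ \sum_jt_ja_j+\sum_i\rho_ig_i=s\Big\},
$$

and denote its vertex set by $V(T)$. The entry $\rho_i$ acts as a separate penalty parameter for follower $i$.

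**Lemma 3.2** *Every vertex of $T$ has at most $\kappa$ nonzero entries, and $|V(T)|\le(2N+1)^\kappa$.*

*Proof* The vectors that carry the nonzero entries of a vertex are linearly independent, so Lemma 3.1 applies. A vertex is determined by its support, which is a subset of a set of $N+M\le2N$ indices. □

To each $(t,\rho)\in V(T)$ we attach the LP function

$$
h_{t,\rho}(x)=\min_{\eta\in S(x)}\Big\{c^Tx+\sum_jt_jb_j(x)+\sum_i(\lambda_i+\rho_i)g_i^T\eta\Big\}.
$$

**Theorem 3.1** *Under Assumption (A),*

$$
\varphi^+(x)=\min_{(t,\rho)\in V(T)}h_{t,\rho}(x)\qquad\text{for all }x\in D. \tag{3}
$$

*If (B) also holds, then (3) is valid for all $x\in\mathbb R^n$.*

*Proof* For $(x,\eta)\in S$, define

$$
\Omega(x,\eta)=\{\xi\in S(x):g_i^T\xi\le g_i^T\eta\text{ for all }i\},
$$

$$
\Phi(x,\eta)=c^Tx+\sum_i\lambda_ig_i^T\eta+\max_{\xi\in\Omega(x,\eta)}s^T\xi.
$$

The set $\Omega(x,\eta)$ is compact and contains $\eta$.

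Let $x\in D$. Since $g_i^T\eta\ge f_i(x)$ for all $i$, we have $\Psi(x)\subseteq\Omega(x,\eta)$. Together with $\lambda_i\ge0$, this gives $\Phi(x,\eta)\ge\varphi^+(x)$. If $\eta\in\Psi(x)$, then $g_i^T\eta=f_i(x)$ and $\Omega(x,\eta)=\Psi(x)$, so equality holds. Hence

$$
\varphi^+(x)=\min_{\eta\in S(x)}\Phi(x,\eta). \tag{4}
$$

The linear program in the definition of $\Phi$ has dual feasible set $T$, which contains no line. By duality,

$$
\max_{\xi\in\Omega(x,\eta)}s^T\xi=\min_{(t,\rho)\in V(T)}\Big\{\sum_jt_jb_j(x)+\sum_i\rho_ig_i^T\eta\Big\}.
$$

Substituting this into (4) and exchanging the two minima gives (3). Outside $S(X)$, both sides of (3) equal $+\infty$. □

The remaining problems require complementary slackness. For a set $J$ of rows, let $S_J$ be the face of $S$ on which these rows are active, and put

$$
h_J(x)=\min\{H(x,\xi):(x,\xi)\in S_J\}.
$$

Consider the minimization of $g^T\xi$ subject to a given set of rows. A *certificate* is a subset $J$ of these rows such that the $a_j$ $(j\in J)$ are linearly independent and $-g$ is a combination of them with strictly positive coefficients. By duality and Carathéodory's theorem, some certificate is active at every optimal point. Moreover, if a certificate is active at one feasible point, then the optimal points are exactly the feasible points at which it is active.

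**Theorem 3.2** *Let Assumption (A) hold.*

(a) *If (B) holds, then $\varphi^-$ is the minimum of at most $(2N+1)^\kappa+(N+1)^{p-1}$ LP functions.*

(b) *Whether or not (B) holds, each of $\varphi^-$ and $\varphi^+$ is the minimum of at most $(2N+1)^\sigma$ LP functions.*

*Proof* (a) Let $x\in S(X)$ and $g=\sum_ig_i$. By (B), $\Psi(x)$ is the set of minimizers of $g^T\xi$ over $S(x)$. For each certificate $J$ of this problem, $h_J(x)$ equals $\varphi^-(x)$ or $+\infty$, and the first case occurs for some $J$.

If that certificate has $p$ rows, then $\Psi(x)$ is a single point, and $\varphi^-(x)=\varphi^+(x)$. Since $\varphi^-\le\varphi^+$ everywhere, $\varphi^-$ is the minimum of $\varphi^+$ and of the functions $h_J$ for certificates with $|J|\le p-1$. Theorem 3.1 and Lemma 3.2 now give the bound.

(b) Choose a certificate $J_i\subseteq\mathcal J_i$ for each problem (1), and put $J=\bigcup_iJ_i$. Then $|J|\le\sigma$. If the slice of $S_J$ over $x$ is nonempty, it equals $\Psi(x)$. For every $x\in D$ this happens for some $J$. Hence $\varphi^-=\min_Jh_J$.

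For $\varphi^+$, let $\Lambda$ be the span of the $a_j$, $j\in J$. Consider the sets $K$ of rows whose vectors are linearly independent modulo $\Lambda$ and satisfy

$$
s\in\Lambda+\operatorname{cone}\{a_j:j\in K\}.
$$

Let $(x,\xi)\in S_J$. By duality and Carathéodory's theorem in $\mathbb R^p/\Lambda$, the point $\xi$ maximizes $s^T\xi$ over $\Psi(x)$ if and only if such a set $K$ is active at $(x,\xi)$. The last term of (2) is constant on $\Psi(x)$. Hence $\varphi^+=\min_{J,K}h_{J\cup K}$.

The vectors in $J_i$ span a subspace of codimension $|E_i|-|J_i|$ in $\mathbb R^{E_i}$, and the spaces $\mathbb R^{E_i}$ together span $\mathbb R^p$. Therefore

$$
|K|\le p-\dim\Lambda\le\sum_i(|E_i|-|J_i|).
$$

So $|J|+|K|\le\sigma$, and there are at most $(2N+1)^\sigma$ pairs $(J,K)$. □

In particular, under (A) a pessimistic solution exists whenever $D\ne\emptyset$, and it can be found at a vertex of $S$. This gives the conclusion of Theorem 3.3 in [11] under the condition that Example 1.1 shows to be necessary.

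Next, we show that agreement can be verified.

**Theorem 3.3** *Let $\kappa^*=\max_i\kappa(E_i)$. Under Assumption (A), one can decide whether (B) holds by solving at most $M+(2N+1)^{\kappa^*+1}$ linear programs of size polynomial in $L$.*

*Proof* First test the dual of each problem (1) for feasibility, which does not depend on $x$. If one dual is infeasible, then (B) fails. Otherwise all $f_i$ are finite on $S(X)$, and

$$
\Psi(x)=\{\xi:a_j^T\xi\le b_j(x)\text{ for all }j,\ \ g_i^T\xi\le f_i(x)\text{ for all }i\}.
$$

Let $T_0$ be the cone obtained from $T$ by setting $s=0$. By Farkas' lemma, $\Psi(x)$ is empty if and only if some extreme ray $(t,\rho)$ of $T_0$ satisfies

$$
\sum_jt_jb_j(x)+\sum_i\rho_if_i(x)<0.
$$

Since $\rho\ge0$, minimizing the left side over $S(X)$ is a linear program. It uses one copy of $\xi$ to express $x\in S(X)$ and one copy for each $f_i$.

The vectors in the support of an extreme ray form a minimal dependent set. Remove one of them, which vanishes outside some $E_i$. Lemma 3.1, with $E_i$ in place of $R$, shows that at most $\kappa^*$ vectors remain. So $T_0$ has at most $(2N+1)^{\kappa^*+1}$ extreme rays. □

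Theorem 3.1 leads to the following method for the pessimistic problem.

**Algorithm**

- Step 0. List the vertices of $T$ by examining all supports of size at most $\kappa$. Any upper bound for $\kappa$ may be used.
- Step 1. Minimize each function $h_{t,\rho}$ by linear programming. Let $x^*$ attain the smallest of the optimal values.
- Step 2. Solve the problems (1) at $x^*$. If $\Psi(x^*)=\emptyset$, stop and report that (B) fails at $x^*$.
- Step 3. Maximize $s^T\xi$ over $\Psi(x^*)$, and return $x^*$ together with a maximizer.

A solution returned in Step 3 is optimal under (A) alone. Indeed, $x^*$ minimizes the right side of (3) over $S(X)\supseteq D$, and it belongs to $D$.

## 4 Lower bounds for every sharing pattern

We use SETH [18] in the following form. For every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

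Let $F$ be a CNF formula with $n$ variables. After unit propagation and removal of redundancies, we may assume that each clause has at least two literals, all on distinct variables. Give the literals of variable $u$ the values $x_u$ and $1-x_u$. Let $X_F$ consist of the points of $[0,1]^n$ at which the literals of each clause sum to at least one. This polytope contains $(\frac12,\dots,\frac12)$, and its integer points are the satisfying assignments.

Given a set of $e$ labels $\omega$, divide $[n]$ into blocks $I_\omega$ of size at most $\lceil n/e\rceil$. On $[0,1]^n$, put

$$
q_\omega(x)=\sum_{u\in I_\omega}\min\{x_u,1-x_u\}
=\min_{w\in\{0,1\}^{I_\omega}}\ \sum_{u\in I_\omega}\big[w_u(1-x_u)+(1-w_u)x_u\big].
$$

An inequality $\gamma^T\xi\le q_\omega(x)$ is thus a system of $2^{|I_\omega|}$ rows. We have $q_\omega\ge0$ and $\sum_\omega q_\omega\le n$. All $q_\omega$ vanish at $x$ if and only if $x\in\{0,1\}^n$.

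**Lemma 4.1** *Fix a connected pattern and a formula $F$. In each case below there is an instance with this pattern, with $X=X_F$ and with at most $e2^{\lceil n/e\rceil}+2\sigma$ rows, that satisfies (A). The indicated value functions are nonnegative and vanish exactly at the satisfying assignments of $F$.*

(a) *$e=\kappa$, for both $\varphi^+$ and $\varphi^-$, with (B) satisfied.*

(b) *$e=p-1\ge1$, for $\varphi^-$, with (B) satisfied.*

(c) *$e=\sigma$, for both $\varphi^+$ and $\varphi^-$.*

*Proof* Take $c=0$ and $\lambda=0$. In each case we assign to every label $\omega$ an owner $i$ and a vector $\gamma_\omega$ that vanishes outside $E_i$. Follower $i$ has the constraints $0\le\xi_v\le n$ for $v\in E_i$, and the constraints

$$
\gamma_\omega^T\xi\le q_\omega(x) \tag{5}
$$

for the labels that it owns. It maximizes the sum of the left sides of these inequalities (5).

The point $\xi=0$ is always feasible, so (A) holds and $S(X)=X_F$. If a follower can make all its inequalities (5) tight at once, then its optimal solutions are exactly the feasible points that do so.

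(a) Choose $\alpha$ with $|U_\alpha(R)|=\kappa$. Breadth-first search gives a forest on $U_\alpha(R)$ with root set $R$ in which the children of $v$ lie in $E_{\alpha(v)}$. The labels are the nodes $v$, and the owner of $v$ is $\alpha(v)$. Put

$$
\gamma_v^T\xi=\xi_v-\sum_{v'\text{ child of }v}\xi_{v'},\qquad s^T\xi=\sum_{v\in R}\xi_v.
$$

Let $\xi_v$ be the sum of $q_{v'}(x)$ over the subtree rooted at $v$, and let $\xi$ vanish outside the forest. This point is feasible and makes all inequalities (5) tight. Thus (B) holds, and they are tight throughout $\Psi(x)$. Since $s=\sum_v\gamma_v$, we obtain $\varphi^\pm(x)=\sum_vq_v(x)$ on $X_F$.

(b) By connectivity, there is a tree on $[p]$, rooted at some $r\in R$, in which every $v\ne r$ lies in a common set $E_i$ with its parent $\pi(v)$. Such a follower $i$ owns the label $v$. Put

$$
\gamma_v^T\xi=\xi_{\pi(v)}-\xi_v,\qquad s^T\xi=\xi_r.
$$

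Let $Q_v(x)$ be the sum of $q_{v'}(x)$ over the nodes $v'\ne r$ on the path from $r$ to $v$. All inequalities (5) are tight if and only if $\xi_v=\xi_r-Q_v(x)$ for all $v$. Such a point is feasible if and only if $\max_vQ_v(x)\le\xi_r\le n$. Hence (B) holds and $\varphi^-(x)=\max_vQ_v(x)$ on $X_F$. This value is zero exactly when all $q_v(x)$ are zero.

(c) Order the followers so that $E_1$ contains some $r_1\in R$ and every later $E_i$ contains a variable $r_i$ of an earlier set. The labels are the pairs $(i,v)$ with $v\in E_i$, owned by $i$. Put $s^T\xi=\xi_{r_1}$ and

$$
\gamma_{i,v}^T\xi=\xi_v\quad(v\ne r_i),\qquad
\gamma_{i,r_i}^T\xi=\xi_{r_i}-\sum_{v\in E_i\setminus\{r_i\}}\xi_v.
$$

On $E_i$, the unique optimal solution of follower $i$ is

$$
\xi_v=q_{i,v}(x)\quad(v\ne r_i),\qquad \xi_{r_i}=\sum_{v\in E_i}q_{i,v}(x).
$$

So $\Psi(x)$ has at most one point, and $\varphi^+=\varphi^-\ge0$. If all $q_{i,v}(x)$ vanish, then $\Psi(x)=\{0\}$.

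Conversely, let $\xi\in\Psi(x)$ and $\xi_{r_1}=0$. Whenever $\xi_{r_i}=0$, all $q_{i,v}(x)$ with $v\in E_i$ vanish, and so does $\xi$ on $E_i$. By induction on $i$, this is the case for every follower. □

Combining the upper and lower bounds gives the main result.

**Theorem 4.1** *Fix a connected pattern and one of the following problems:*

- *the pessimistic problem under (A) and (B), with $e=\kappa$;*
- *the optimistic problem under (A) and (B), with $e=\max\{\kappa,p-1\}$;*
- *either problem under (A) alone, with $e=\sigma$.*

*Then the following statements hold.*

(a) *The value function is the minimum of at most $2(2N+1)^e$ LP functions. The problem can be solved in time $(2N+1)^eL^{O(1)}$, where the $O(1)$ is an absolute constant.*

(b) *There are instances with arbitrarily large $N$ whose value function is not the minimum of fewer than $((N-2\sigma)/e)^e$ convex functions.*

(c) *If $e\ge2$ and SETH holds, then for no $\varepsilon>0$ can one decide in time $O(L^{e-\varepsilon})$ whether the optimal value is at most zero.*

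*Proof* (a) The count follows from Lemma 3.2 and Theorems 3.1 and 3.2. Each list of functions is produced by examining sets of indices of total size at most $e$. Each set is tested by linear algebra or by a linear program of polynomial size.

(b) Apply Lemma 4.1 to the formula without clauses, with $n$ divisible by $e$. Then $N=e2^{n/e}+2\sigma$, and the value function is nonnegative with zero set $\{0,1\}^n$. Suppose that it is a minimum of convex functions. Each of them is nonnegative, and its zero set is a convex subset of $\{0,1\}^n$, hence has at most one point. So there are at least $2^n=((N-2\sigma)/e)^e$ functions.

(c) We may assume $\varepsilon\le1$. For a $k$-CNF formula, the instance of Lemma 4.1 has length $2^{n/e}n^{O(1)}$ and can be written down in that time. Its optimal value is at most zero if and only if the formula is satisfiable. The supposed algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/e)n}n^{O(1)}$ for every fixed $k$. This contradicts SETH. □

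**Corollary 4.1** *Under SETH, each problem in Theorem 4.1 is solvable in polynomial time on a family of connected patterns if and only if its exponent $e$ is bounded on that family.*

*Proof* Sufficiency follows from Theorem 4.1(a). If $e$ is unbounded, an algorithm of polynomial degree $d$ contradicts Theorem 4.1(c) on a pattern with $e>d+1$. □

**Corollary 4.2** *Consider the star pattern with $R\subseteq Z$, under Assumption (A).*

(a) *For $M>l$ and $m\ge1$, the three exponents are $l(m+1)$, $Mm+l-1$ and $M(m+l)$.*

(b) *For fixed $l$ and $m$, with $n$ and $M$ arbitrary, (B) can be tested in polynomial time. If it holds, the pessimistic problem can be solved in polynomial time.*

(c) *With $M$ arbitrary, the optimistic problem under (B) is strongly NP-hard already for $l=m=1$.*

*Proof* Part (a) follows from Lemma 2.1, since $p=Mm+l$. The same lemma gives $\kappa\le l(m+1)$ and $\kappa^*\le l+m(l+1)$, so (b) follows from Theorems 3.3 and 4.1(a). For (c), use Lemma 4.1(b) with $M=n$. Each block then has one element, and the instance has polynomial length and coefficients bounded by $n$. □

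Part (b) remains true if the leader's cost depends arbitrarily on the private variables of a fixed number $k$ of followers, because then $\kappa\le l+m(l+k)$. If it depends arbitrarily on all of them, then $\kappa=p$ and the advantage of pessimism disappears.

## 5 Integer shared variables

Shared equipment often comes in whole units. We therefore consider the star pattern with $R\subseteq Z$ and write $\xi=(y_1,\dots,y_M,z)$. We now require $z\in\mathbb Z^l$, both in (1) and in the definition of $S$. The private variables remain continuous.

In this section, (A) means that $S$ is nonempty and its continuous relaxation is compact. Assumption (B) is unchanged. The *threshold problem* asks, for a given rational $\theta$, whether $\varphi^+(x)<\theta$ for some $x$.

We need two published results.

*Doignon's theorem* [19]. If a finite system of linear inequalities has no solution in $\mathbb Z^l$, then some subsystem of at most $2^l$ inequalities has none.

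*The theorem of Eisenbrand and Shmonin* [20, Theorem 4.2]. Let $A$ be a rational matrix with $l$ columns and let $Q$ be a rational polyhedron. For fixed $l$ and $l'$, the following sentence can be decided in polynomial time: for every $b$ such that $(b,w)\in Q$ for some $w\in\mathbb Z^{l'}$, the system $Az\le b$ has an integer solution.

**Theorem 5.1** *Fix $l\ge1$ and $m\ge0$, and put $e=(2^l-1)(m+1)$. Consider the star pattern with $R\subseteq Z$ and integer shared variables, under (A) and (B).*

(a) *For arbitrary $n$ and $M$, the threshold problem can be solved in time $O(L^{e+C_l})$, where $C_l$ depends only on $l$.*

(b) *If $e\ge2$ and SETH holds, then for every fixed $M\ge2^l-1$ and $\varepsilon>0$, it cannot be solved in time $O(L^{e-\varepsilon})$.*

*Proof* (a) The proof of (4) did not use convexity, so (4) still holds. Write $s_Z$ for the part of $s$ on $Z$. The answer is yes if and only if there is $(x,\eta)\in S$ such that no point of $\Omega(x,\eta)$ satisfies

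$$
c^Tx+\sum_i\lambda_ig_i^T\eta+s_Z^Tz\ge\theta. \tag{6}
$$

For fixed $z$, the conditions defining $\Omega(x,\eta)$ separate into one system for each $y_i$. This system consists of the rows of follower $i$ and the inequality $g_i^T\xi\le g_i^T\eta$. By Farkas' lemma, it is solvable if and only if $z$ satisfies every nonnegative combination of its inequalities that cancels $y_i$. The extreme combinations suffice, and each of them involves at most $m+1$ inequalities.

Hence the $z$-parts of the points of $\Omega(x,\eta)$ are the integer solutions of a system $\Sigma$ of $O(N^{m+1})$ inequalities. Their left sides do not depend on $(x,\eta)$, and their right sides are affine in $(x,\eta)$.

The $z$-part of $\eta$ solves $\Sigma$. By Doignon's theorem, $\Sigma$ together with (6) has no integer solution if and only if the same is true for (6) together with some subsystem $\Sigma'$ of at most $2^l-1$ inequalities. There are $O(N^e)$ choices of $\Sigma'$.

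For each choice we must decide whether $\Sigma'$ and (6) have a common integer solution for every $(x,\eta)\in S$. This is a sentence of the Eisenbrand–Shmonin type with $l'=l$, where $w$ is the $z$-part of $\eta$. To accommodate the continuous coordinates of $(x,\eta)$, write each as a difference of two nonnegative numbers. Append these numbers to $b$ as the right sides of zero rows of $A$. The sentence has length $L^{O(1)}$, so it is decided in time $O(L^{C_l})$.

(b) Use $X_F$ and the functions $q_\omega$ of Section 4, with the $e$ labels $(w,k)$, where $w\in\{0,1\}^l\setminus\{0\}$ and $0\le k\le m$. All followers have zero cost, and all lower-level variables are restricted to $[0,1]$. Let $\delta_w(z)$ be the affine function that equals the Hamming distance from $w$ on $\{0,1\}^l$.

Assign a different follower to each $w$, and denote its private variables by $y_{w,k}$. Give it the constraints

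$$
y_{w,k}\le(n+1)q_{w,k}(x)\quad(1\le k\le m),\qquad
1-\delta_w(z)-\sum_{k=1}^my_{w,k}\le(n+1)q_{w,0}(x).
$$

Every binary $z\ne w$ is feasible for this follower, with zero private variables. The point $z=w$ is feasible for it if and only if $(n+1)\sum_{k=0}^mq_{w,k}(x)\ge1$. Since $z=0$ is feasible for everyone and the costs are zero, (A) and (B) hold.

Let the leader's cost be the sum of the entries of $z$, and let $\theta=1$. For $x\in X_F$, we have $\varphi^+(x)<1$ if and only if

$$
\sum_{k=0}^mq_{w,k}(x)<\frac1{n+1}\qquad\text{for all }w\ne0.
$$

Every satisfying assignment has this property. Conversely, the property puts each $x_u$ at distance less than $1/(n+1)$ from $\{0,1\}$. Rounding $x$ then satisfies $F$, since the literals of a violated clause would sum to less than one at $x$. The instance has length $2^{n/e}n^{O(1)}$, and we conclude as in Theorem 4.1(c). □

## 6 An application

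Consider a variant of the warehouse problem in [11]. A CEO distributes a budget among three departments, subject to $x\ge0$ and $x_1+x_2+x_3\le3$. Department $i$ chooses its output $y_i$, and all departments share a warehouse of size $z$. The warehouse must hold the department's output, and the department accepts at most two idle units. Its problem is

$$
\min_{y_i,z\ge0}\ -y_i\quad\text{s.t.}\quad y_i\le\beta_ix_i,\quad y_i\le2,\quad y_i\le z,\quad z-y_i\le2,
$$

where $\beta=(1,2,4)$. The CEO's cost is

$$
x_1+x_2+x_3-2(y_1+y_2+y_3)+3z.
$$

This has the form (2) with $\lambda_i=2$ and $R=Z$. The size $z=2$ is always optimal for every department, so (B) holds. By Lemma 2.1, $\kappa=2$.

The polyhedron $T$ has six vertices. Each puts weight 3 on a row $z-y_i\le2$ and weight 3 on one of the rows $y_i\le\beta_ix_i$ and $y_i\le2$ of the same department. In Step 1, the term $3z$ of the cost is accordingly replaced by $6+3\beta_ix_i$ or by $12$. The results are as follows.

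| Second row of the vertex | Minimizer $x$ | Value |
|---|---|---|
| $y_1\le x_1$ | $(0,1,\frac12)$ | $-\frac12$ |
| $y_2\le2x_2$ | $(2,0,\frac12)$ | $\frac12$ |
| $y_3\le4x_3$ | $(2,1,0)$ | $1$ |
| $y_i\le2$, for any $i$ | $(\frac32,1,\frac12)$ | $4$ |

The pessimistic solution is $x^*=(0,1,\frac12)$, $y^*=(0,2,2)$, $z^*=2$, with cost $-\frac12$. The CEO leaves the least productive department unfunded, and that department then rejects every warehouse larger than two units. With $M$ departments of this form, Step 1 solves $2M$ linear programs.

## 7 Conclusions

For compact linear problems and every connected sharing pattern, we have determined the exponent of the pessimistic and optimistic problems, with and without agreement. Under agreement, a pessimistic leader pays only for the variables that can be reached from $R$ when each variable selects one follower. An optimistic leader pays for all lower-level variables except at most one. Without agreement, each variable is counted once for every follower that uses it.

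Three questions remain open: whether $C_l$ in Theorem 5.1 can be replaced by an absolute constant, what the exact exponent of the agreement test is, and how coupling constraints change the classification.
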